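# The Subdifferential Formula Gives Generic Strong Duality for Coercive Convex Problems Exactly under the Radon–Nikodým Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

For lower semi-continuous sublinear functions on a Banach space $X$, the subdifferential sum formula implies Fenchel duality, with dual attainment, under every linear perturbation of the objective. We determine how much of this implication survives for general lower semi-continuous convex functions. The formula always gives strong duality on an open dense subset of the coercive perturbations if and only if $X$ has the Radon–Nikodým property. In every space without this property we construct a closed convex cone and a closed affine subspace of codimension two, with bounded intersection, whose indicator functions satisfy the sum formula everywhere, although strong duality holds only on a subset of countably many Lipschitz hypersurfaces. We also show that the formula always gives strong duality for almost every coercive perturbation, in the sense of Haar null sets, if and only if $X$ is reflexive. Both characterizations are proved for general conjugate duality and are localized to closed convex subsets of $X$.

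**Keywords:** conjugate duality, subdifferential sum formula, strong CHIP, Radon–Nikodým property, Haar null sets.

**AMS Subject Classification:** 90C25, 49N15, 46B22, 46N10.

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces with duals $X'$ and $Y'$. Let $\phi:X\times Y\to\mathbb R\cup\{+\infty\}$ be lower semi-continuous and convex, with $h:=\phi(\cdot,0)$ proper. *Strong duality* holds at a perturbation $u\in X'$ if

$$\inf_{x\in X}\{\phi(x,0)-u(x)\}=\max_{v\in Y'}\{-\phi^*(u,v)\},\tag{1.1}$$

and the duality is *stable* if (1.1) holds for all $u$. Burachik, Jeyakumar and Wu [8] characterized stable duality by a weak\* closure condition on $\operatorname{Epi}\phi^*$ (see also [3]). A consequence of stable duality is the *subdifferential formula*

$$\partial h(x)=\{u\in X'\mid (u,v)\in\partial\phi(x,0)\text{ for some }v\in Y'\},\quad\forall x\in\operatorname{dom}h.\tag{1.2}$$

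For $\phi(x,y)=f(x)+g(x+y)$, this is the sum formula $\partial(f+g)=\partial f+\partial g$. When $f$ and $g$ are sublinear, the sum formula conversely implies stable duality ([8, Corollary 3.4]; see also [7]).

In general, (1.2) says exactly that strong duality holds at those $u$ for which the infimum in (1.1) is attained (cf. [13]), and this is weaker than stable duality. For indicator functions, where the sum formula is called the strong CHIP, Ernst and Théra [11] showed that in Euclidean spaces the difference is governed by half-strips in the boundaries of the sets. The size of the set of $u$ satisfying (1.1) was studied in finite dimensions by Boţ and Löhne [2].

Our aim is to find how large this set must be, in a Banach space, when (1.2) holds. We consider the perturbations $u$ for which $h-u$ is coercive. These are all perturbations when the feasible set $\operatorname{dom}h$ is bounded. There are three cases.

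* If $X$ is reflexive, strong duality holds at every coercive perturbation.
* If $X$ is nonreflexive and has the Radon–Nikodým property (RNP), as $\ell_1$ does, it holds on an open dense set of coercive perturbations. Yet the set where it fails may contain a translate of every compact subset of $X'$.
* If $X$ fails the RNP, as $L_1[0,1]$ and $C[0,1]$ do, it may fail everywhere outside countably many Lipschitz hypersurfaces.

The positive assertions follow quickly from weak compactness and from Stegall's variational principle [15]. The main contribution is the construction of the examples, in every space of the relevant class. They have bounded feasible sets and no duality gap, so only dual attainment is lost. They can also be written with $f$ sublinear and $g$ a *translate* of a sublinear polyhedral function. Thus a translation of one function is enough to destroy the conclusion of [8, Corollary 3.4] for almost every perturbation.

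The closest geometric result is the Bourgain–Stegall theorem, by which the support functionals of a separable, bounded, closed, convex, non-dentable set are meagre [4, 6]. That theorem concerns primal attainment, and it does not settle the dual question. Indeed, (1.2) can force dual solutions to exist for an open set of problems even when only a meagre set of them have primal solutions (Remark 4.1). The feasible set therefore has to be specially designed. We do this in Section 3, prove the two characterizations in Sections 4 and 5, and apply them to Fenchel–Rockafellar duality in Section 6.

## 2 Preliminaries: Stability Sets and Small Sets

Dual spaces carry the norm topology unless the weak\* topology is named. We write $B(z,r)$ for a closed ball, and $\delta_D$, $\sigma_D$, $N_D$ for the indicator function, support function and normal cone of a set $D$. Throughout, $\phi$ and $h$ are as in the Introduction.

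The **stability set** $\Sigma(\phi)$ is the set of $u$ satisfying (1.1). Since $\phi^*(u,v)\ge h^*(u)$ always holds,

$$\Sigma(\phi)=\{u\in X'\mid \phi^*(u,v)\le h^*(u)\text{ for some }v\in Y'\}.$$

The set $W(\phi)$ of **coercive perturbations** consists of those $u$ for which $h-u\ge\alpha\|\cdot\|-\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$. It is open, and it equals $X'$ if $\operatorname{dom}h$ is bounded. On $W(\phi)$ the convex function $h^*$ is locally bounded above, hence continuous. We call $\phi$ **qualified** if (1.2) holds. The following observation is standard.

**Lemma 2.1** *The function $\phi$ is qualified if and only if $\Sigma(\phi)$ contains every $u$ for which $h-u$ attains its infimum.*

*Proof.* The inclusion $\supset$ in (1.2) is automatic. The function $h-u$ is minimized at $x$ exactly when $u\in\partial h(x)$, and then $h^*(u)=u(x)-\phi(x,0)$. In that case $(u,v)\in\partial\phi(x,0)$ is equivalent to $\phi^*(u,v)\le h^*(u)$. □

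Let $Q\subset X$ be closed and convex. A **test set over $Q$** is a bounded closed convex set $G\subset X\times\mathbb R$ such that $\{x\mid(x,0)\in G\}$ is a nonempty subset of $Q$ and $\delta_G$ is qualified.

The set $Q$ has the **RNP** if the following holds for every probability space $(\Omega,\mathcal A,P)$: each $P$-continuous vector measure $m:\mathcal A\to X$ whose averages $m(A)/P(A)$, $P(A)>0$, lie in a bounded subset of $Q$ has a Bochner density. For $Q=X$ this is the usual notion. We use two known facts.

**(R1)** If $Q$ fails the RNP, then so does some separable bounded closed convex subset of $Q$ [6].

**(R2)** If $Q$ is nonempty, bounded and has the RNP, and $k:Q\to\mathbb R$ is lower semi-continuous and bounded below, then $k-u$ attains its infimum over $Q$ for a residual set of $u\in X'$ [15].

A subset of $X'$ is **Haar null** if it lies in a Borel set all of whose translates are null for one Radon probability measure. Countable unions of Haar null sets are Haar null [9, 12]. A set containing a translate of every compact set is not Haar null, because every Radon probability measure charges some compact set.

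A **Lipschitz hypersurface** is a set $\{w+\psi(w)e\mid w\in H\}$, where $H\subset X'$ is a closed subspace of codimension one, $e\notin H$, and $\psi:H\to\mathbb R$ is Lipschitz. It is closed and meets each line parallel to $e$ exactly once. Hence a countable union of Lipschitz hypersurfaces is both meagre and Haar null.

**Lemma 2.2** *Let $A_1,A_2\subset X$ be nonempty and bounded. Suppose that $\inf_{A_1}e\ge\sup_{A_2}e+\rho$ for some $e\in X'$ and $\rho>0$. Then $\{u\mid\sigma_{A_1}(u)=\sigma_{A_2}(u)\}$ is a Lipschitz hypersurface.*

*Proof.* The function $\Delta=\sigma_{A_1}-\sigma_{A_2}$ has a Lipschitz constant $\ell$, and $\Delta(u+te)-\Delta(u)\ge\rho t$ for $t\ge0$. Let $H$ be a closed complement of $\mathbb Re$. For each $w\in H$ there is exactly one number $\psi(w)$ with $\Delta(w+\psi(w)e)=0$. For $w,w'\in H$,

$$\rho|\psi(w)-\psi(w')|\le|\Delta(w+\psi(w')e)|\le\ell\|w-w'\|.\qquad\square$$

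## 3 Convex Programs with Prescribed Stability Sets

We construct a single convex constraint that has Lagrange multipliers for exactly a prescribed family of linear objectives. The proof uses a device from renorming theory (see [10]): if a sum of lower semi-continuous functions is continuous along a convergent net, then so is each summand.

**Proposition 3.1** *Let $C\subset X$ be nonempty, separable, bounded, closed and convex. Let $D_1,D_2,\dots$ be nonempty closed convex subsets of $C$, and put*

$$S_n=\{u\in X'\mid\sigma_C(u)=\sigma_{D_n}(u)\},\qquad S=\bigcup_{n\ge1}S_n.$$

*Assume one of the following conditions.*

*(a) There is $\varepsilon>0$ such that, for every $z\in C$, the set $C\cap B(z,\varepsilon)$ lies in some $D_n$.*

*(b) Each $D_n$ is a singleton, and $S$ contains every functional attaining its supremum over $C$.*

*Then there is a convex $1$-Lipschitz function $q:X\to[0,\infty)$, whose zero set $F$ is a nonempty subset of $C$, with the following properties.*

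*(i) Every functional attaining its supremum over $F$ belongs to $S$.*

*(ii) A functional $u$ belongs to $S$ if and only if there is $\lambda\ge0$ such that*

$$u(x)-\sigma_F(u)\le\lambda q(x),\quad\forall x\in X.\tag{3.1}$$

*Proof.* Each $S_n$ is a cone containing $0$. After a translation we may assume that $0\in C$.

We may also assume that $X$ equals the closed linear span $X_0$ of $C$. Indeed, membership of $u$ in $S$ depends only on $u|_{X_0}$. If $q_0$ works on $X_0$, then

$$q(x)=\inf_{z\in X_0}\{q_0(z)+\|x-z\|\}$$

is a convex $1$-Lipschitz extension with the same zero set. An inequality (3.1) on $X_0$ extends to $X$ once $\lambda$ is increased to be at least $\|u\|$.

*Step 1: the feasible set.* Let $(c_i)_{i\ge1}$ be dense in $C$, and define

$$E=\Big\{\sum_i2^{-i-1}(1+t_i)c_i\ \Big|\ \sum_it_i^2\le1\Big\}.$$

This is a compact convex subset of $C$. Its support function is $\sigma_E(u)=u(c)+|u|$, where

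$$c=\sum_i2^{-i-1}c_i,\qquad |u|=\Big(\sum_i4^{-i-1}u(c_i)^2\Big)^{1/2}.$$

Since the $c_i$ span a dense subspace, $|\cdot|$ is an inner product norm on $X'$.

Fix $\theta\in(0,1)$, with $\theta\operatorname{diam}C<\varepsilon$ in case (a). Put

$$R=\Big\{\tfrac12e+\sum_n2^{-n-1}d_n\ \Big|\ e\in E,\ d_n\in D_n\Big\},\qquad F=\operatorname{cl}\big((1-\theta)C+\theta R\big).$$

Both are convex subsets of $C$, and

$$s:=\sigma_F=(1-\theta)\sigma_C+\frac\theta2\sigma_E+\theta\sum_n2^{-n-1}\sigma_{D_n}.\tag{3.2}$$

To prove (i), let $u$ attain its supremum over $F$ at $z$. Write $z=\lim z_k$, where $z_k=(1-\theta)y_k+\theta r_k$ with $y_k\in C$ and $r_k\in R$. Then $u(y_k)\to\sigma_C(u)$.

In case (a), $\|y_k-z_k\|\le\theta\operatorname{diam}C<\varepsilon$. So $y_k$ eventually lies in $C\cap B(z,\varepsilon)$, and hence in a fixed $D_n$. This gives $u\in S_n$. In case (b), $R$ is compact, so a subsequence of $(y_k)$ converges. Then $u$ attains its supremum over $C$, and again $u\in S$.

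By (i) and the Bishop–Phelps theorem, $S$ is dense in $X'$.

*Step 2: the constraint.* Define

$$q_n(x)=\sup\{w(x)-s(w)\mid w\in S_n,\ \|w\|\le1\},\qquad q=\sum_n2^{-n}q_n.$$

These functions are convex, nonnegative and $1$-Lipschitz, and they vanish on $F$. If $q(x)=0$, then $w(x)\le s(w)$ for all $w\in S$. By density this holds for all $w\in X'$, so $x\in F$. Thus $F$ is the zero set of $q$.

If $u\in S_n$, then (3.1) holds with $\lambda=2^n\|u\|$. It remains to prove the converse part of (ii).

*Step 3: reduction to an extreme point.* Suppose that $u\ne0$ satisfies (3.1). Replacing $u$ by a positive multiple, we may take $\lambda=1$. Let $K_n\subset X'\times\mathbb R$ be the weak\* closed convex hull of

$$\Gamma_n=\{(w,s(w))\mid w\in S_n,\ \|w\|\le1\}.$$

The sets $K_n$ are uniformly bounded, weak\* compact, and contained in the convex cone $\operatorname{Epi}s$. Hence $K=\{\sum_n2^{-n}k_n\mid k_n\in K_n\}$ is a weak\* compact convex subset of $\operatorname{Epi}s$, and

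$$q(x)=\max\{w(x)-r\mid(w,r)\in K\}.$$

By the Fenchel–Moreau theorem, $\operatorname{Epi}q^*=K+(\{0\}\times\mathbb R_+)$. Inequality (3.1) says that $q^*(u)\le s(u)$. Since $K\subset\operatorname{Epi}s$, it follows that $(u,s(u))\in K$.

We claim that $\Lambda=\mathbb R_+(u,s(u))$ is an extreme ray of $\operatorname{Epi}s$. Suppose that $(w_1,r_1),(w_2,r_2)\in\operatorname{Epi}s$ have their sum in $\Lambda$. Then

$$s(w_1+w_2)\le s(w_1)+s(w_2)\le r_1+r_2=s(w_1+w_2).$$

So $r_j=s(w_j)$, and every sublinear summand in (3.2) is additive on the pair $w_1,w_2$. In particular $|w_1+w_2|=|w_1|+|w_2|$. As $w_1+w_2\in\mathbb R_+u$, this forces $w_1,w_2\in\mathbb R_+u$, and the claim follows.

Now write $(u,s(u))=\sum_n2^{-n}k_n$ with $k_n\in K_n$. By the claim, every $k_n$ lies in $\Lambda$. Fix $n$ with $k_n\ne0$. Then $\Lambda\cap K_n$ is a nondegenerate compact segment and a face of $K_n$. Its nonzero endpoint $(\bar u,s(\bar u))$ is therefore an extreme point of $K_n$, and $\bar u$ is a positive multiple of $u$.

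*Step 4: passage to the limit.* By Milman's converse to the Krein–Milman theorem, this extreme point lies in the weak\* closure of $\Gamma_n$. Thus there is a net $(w_\alpha)$ in $S_n$ such that $w_\alpha\to\bar u$ weak\* and $s(w_\alpha)\to s(\bar u)$.

By (3.2), the function $s-\theta2^{-n-1}\sigma_{D_n}$ is the support function of a bounded set, so it is weak\* lower semi-continuous. Consequently $\limsup\sigma_{D_n}(w_\alpha)\le\sigma_{D_n}(\bar u)$, and

$$\sigma_C(\bar u)\le\liminf\sigma_C(w_\alpha)=\liminf\sigma_{D_n}(w_\alpha)\le\sigma_{D_n}(\bar u)\le\sigma_C(\bar u).$$

Hence $\bar u\in S_n$, and so $u\in S_n$. □

**Corollary 3.1** *Under the assumptions of Proposition 3.1, there is a test set $G$ over $C$ with $\Sigma(\delta_G)=S$. Moreover, $\delta_G$ has no duality gap at any $u\in X'$.*

*Proof.* Take a closed ball $M$ containing $F+B(0,1)$, and let

$$G=\{(x,t)\in M\times\mathbb R\mid q(x)\le t\le1\}.$$

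Then $\delta_G(\cdot,0)=\delta_F$. If $u\in S$, then (3.1) gives $\sigma_G(u,-\lambda)\le\sigma_F(u)$, so $u\in\Sigma(\delta_G)$.

Conversely, suppose that $\sigma_G(u,v)\le\sigma_F(u)$. Since $q\le1$ on $F+B(0,1)$, inequality (3.1) holds on that set with $\lambda=|v|$. Given $x\in X$, choose $\tau\in(0,1]$ with $\tau\|x-y\|\le1$ for all $y\in F$. Applying the inequality at $y+\tau(x-y)$ and using the convexity of $q$, we get

$$\tau\big(u(x)-\sigma_F(u)\big)+(1-\tau)\big(u(y)-\sigma_F(u)\big)\le\lambda\tau q(x).$$

Taking the supremum over $y\in F$ gives (3.1) at $x$. Hence $\Sigma(\delta_G)=S$, and $\delta_G$ is qualified by Proposition 3.1(i) and Lemma 2.1.

Finally, $u\mapsto\inf_v\sigma_G(u,v)$ is finite and Lipschitz because $G$ is bounded. It agrees with $\sigma_F$ on the dense set $S$, and therefore everywhere. □

## 4 Generic Conjugate Duality

We first extract a suitable set from the failure of the RNP. The next lemma is in the spirit of Bourgain's characterization of the RNP by extreme points of weak\* closures [5]. We prove directly the finite form that we need.

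**Lemma 4.1** *Suppose that the closed convex set $Q$ fails the RNP. Then there are $\rho>0$ and a nonempty separable bounded closed convex set $C\subset Q$ with the following property. For every $z\in C$ there are finitely many nonempty sets $C_1,\dots,C_k\subset C$ and functionals $e_1,\dots,e_k$ of norm at most one such that*

$$\sigma_C=\max_{j\le k}\sigma_{C_j}\qquad\text{and}\qquad e_j(y-z)\ge2\rho,\quad\forall y\in C_j,\ j\le k.$$

*Proof.* By (R1) we may assume that $Q$ is separable and bounded. Let $m$ be a $P$-continuous vector measure with averages in $Q$ and without a Bochner density. Let $(x_n)_{n\ge1}$ be dense in $Q$. Choose functionals $g_i$ of norm at most one such that $\|x\|=\sup_i|g_i(x)|$ on the closed linear span of $Q$. Let $\xi_i$ be a density of the scalar measure $g_i\circ m$, and define the measurable function

$$d(\omega)=\inf_n\sup_i|\xi_i(\omega)-g_i(x_n)|.$$

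Suppose that $d=0$ almost everywhere. Outside a null set, let $\eta_l(\omega)$ be the first $x_n$ for which the supremum above is less than $1/l$. The functions $\eta_l$ are measurable and countably valued, and $\|\eta_l-\eta_{l'}\|\le1/l+1/l'$. They converge to a strongly measurable $Q$-valued function $\eta$ with $g_i\circ\eta=\xi_i$ for every $i$. Since the $g_i$ separate the points of the closed span of $Q$, the function $\eta$ is a density of $m$. This is a contradiction.

Hence $\Omega_1=\{d>3\rho\}$ has positive measure for some $\rho>0$. For each $n$, choose $I_n$ so large that

$$P\Big\{\omega\in\Omega_1\ \Big|\ \max_{i\le I_n}|\xi_i(\omega)-g_i(x_n)|\le3\rho\Big\}<2^{-n-1}P(\Omega_1).$$

Removing all these sets from $\Omega_1$ leaves a set $\Omega_0$ of positive measure. Let $C$ be the closed convex hull of the averages of $m$ over the non-null measurable subsets of $\Omega_0$.

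Given $z\in C$, choose $n$ with $\|z-x_n\|\le\rho$. Up to a null set, $\Omega_0$ splits into finitely many sets $A_1,\dots,A_k$ of positive measure such that, on each $A_j$,

$$\pm(\xi_i-g_i(x_n))>3\rho$$

for one fixed index $i\le I_n$ and one fixed sign. Let $e_j=\pm g_i$ accordingly, and let $C_j$ be the set of averages of $m$ over the non-null measurable subsets of $A_j$. For $y\in C_j$ we have $e_j(y-x_n)\ge3\rho$, and so $e_j(y-z)\ge2\rho$. Every average over a subset of $\Omega_0$ is a convex combination of points of $C_1,\dots,C_k$. This gives the formula for $\sigma_C$. □

**Theorem 4.1 (Generic Conjugate Duality)** *For a nonempty closed convex set $Q\subset X$, the following are equivalent.*

*(i) $Q$ has the RNP.*

*(ii) For every Banach space $Y$ and every qualified $\phi$ with $\operatorname{dom}\phi(\cdot,0)\subset Q$, the set $\Sigma(\phi)$ contains an open dense subset of $W(\phi)$.*

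*(iii) There is no test set $G$ over $Q$ for which $\Sigma(\delta_G)$ is covered by countably many Lipschitz hypersurfaces.*

*Proof.* [(i) ⟹ (ii)]. Fix $u_0\in W(\phi)$, with $h-u_0\ge\alpha\|\cdot\|-\beta$, and fix $x_0\in\operatorname{dom}h$. Let $U$ be the open ball of radius $\alpha/2$ about $u_0$. For $u\in U$ we have $h-u\ge\frac\alpha2\|\cdot\|-\beta$. So there is a closed ball $M$ containing $x_0$ outside which $h-u>(h-u)(x_0)$ for all $u\in U$.

Choose $c\in\mathbb R$ such that $c-u(x)>(h-u)(x_0)$ for all $x\in M$ and $u\in U$. For $u\in U$, any minimizer of $\min\{h,c\}-u$ over $Q\cap M$ then minimizes $h-u$ over $X$. By (R2) and Lemma 2.1, $\Sigma(\phi)\cap U$ is residual in $U$.

This set is the union of the sets

$$\Sigma_n=\{u\in U\mid\phi^*(u,v)\le h^*(u)\text{ for some }v\text{ with }\|v\|\le n\}.$$

Each $\Sigma_n$ is closed in $U$, because $h^*$ is continuous on $U$, balls of $Y'$ are weak\* compact, and $\phi^*$ is weak\* lower semi-continuous. By Baire's theorem, $\bigcup_n\operatorname{int}\Sigma_n$ is dense in $U$. As $u_0$ was arbitrary, (ii) follows.

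[(ii) ⟹ (iii)]. For a test set $G$ we have $W(\delta_G)=X'$, so $\Sigma(\delta_G)$ is not meagre.

[(iii) ⟹ (i)]. Suppose that $Q$ fails the RNP, and take $C$ and $\rho$ from Lemma 4.1. Let $(z_n)$ be dense in $C$ and put $D_n=C\cap B(z_n,\rho)$. Condition (a) of Proposition 3.1 holds with $\varepsilon=\rho/2$. Corollary 3.1 gives a test set $G$ over $Q$ with $\Sigma(\delta_G)=\bigcup_nS_n$.

Fix $n$, and take $C_j$ and $e_j$ from Lemma 4.1 for $z=z_n$. Then

$$S_n\subset\bigcup_{j\le k}\{u\mid\sigma_{C_j}(u)=\sigma_{D_n}(u)\},\qquad\inf_{C_j}e_j\ge\sup_{D_n}e_j+\rho.$$

By Lemma 2.2, $S_n$ is covered by finitely many Lipschitz hypersurfaces. Hence (iii) fails. □

Finitely many hypersurfaces can never cover the whole stability set of a test set, since that set is dense by Lemma 2.1 and the Bishop–Phelps theorem.

**Corollary 4.1 (Generic Lagrange Multipliers)** *Consider convex Lipschitz functions $q:X\to\mathbb R$ such that $F=\{q\le0\}$ is nonempty and bounded, and every $u$ attaining its supremum over $F$ has a multiplier $\lambda\ge0$ as in (3.1). If $X$ has the RNP, then for every such $q$ multipliers exist on an open dense subset of $X'$. If $X$ fails the RNP, then for some such $q$ the functionals with a multiplier lie in countably many Lipschitz hypersurfaces.*

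*Proof.* For the first assertion, apply Theorem 4.1 to $\phi=\delta_{\operatorname{Epi}q}$, whose stability set consists of the functionals with a multiplier. For the second, use the function $q$ of Proposition 3.1 with the sets $C$ and $D_n$ of the last proof. □

**Remark 4.1** An arbitrary non-dentable feasible set would not serve in Theorem 4.1. The unit ball of $L_1[0,1]$ is non-dentable, so its support functionals are meagre. Nevertheless, $\Sigma(\delta_G)$ has interior points for *every* test set $G$ whose feasible set is this ball.

To see this, consider the weak\* compact sets

$$V_n=\{u\in L_\infty\mid\|u\|\le1,\ \sigma_G(u,v)\le1\text{ for some }|v|\le n\}.$$

The functions with $|u|=1$ almost everywhere attain their norm, so they belong to $\bigcup_nV_n$. They form a weak\* dense $G_\delta$ subset of the dual ball. By Baire's theorem, some $V_n$ contains a relative weak\* neighbourhood of one of them. The cone $\Sigma(\delta_G)$ thus contains a nonempty relatively open subset of the unit sphere.

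**Remark 4.2** The restriction to coercive perturbations matters even in $\ell_2$. Let $q(x)=\sum_n4^{-n}\max\{|x_n|-1,0\}$. A functional attaining its supremum over $\{q\le0\}$ is finitely supported, and it has a multiplier. The supremum is finite for all $u\in\ell_1$, but a multiplier exists only when $\sup_n4^n|u_n|<\infty$.

## 5 Duality for Almost Every Perturbation

When size is measured by Haar null sets, the dividing line moves from the RNP to weak compactness. The link between nonreflexivity and small sets containing translates of all compact sets goes back to Matoušková and Stegall [14].

**Lemma 5.1** *Let $Q$ be bounded, closed, convex and not weakly compact. Then there is a sequence $(x_n)$ in $Q$ with the following properties.*

*(i) Every point of its closed convex hull equals $\sum_n\lambda_nx_n$ for some $\lambda_n\ge0$ with $\sum_n\lambda_n=1$.*

*(ii) For every nonempty compact $T\subset X'$ there is $u\in X'$ such that, for each $w\in T$, the supremum $\sup_n(u+w)(x_n)$ is not attained.*

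*Proof.* By the Eberlein–Šmulian theorem and Rosenthal's $\ell_1$ theorem, $Q$ contains either a sequence equivalent to the unit vector basis of $\ell_1$, or a sequence converging weak\* to some $\zeta\in X''\setminus X$.

In the first case, let $(x_n)$ be that sequence. Then (i) holds because the probability simplex is closed in $\ell_1$. Given $T$, the Arzelà–Ascoli theorem provides a subsequence $(x_{n_j})$ such that $w(x_{n_j})$ converges to a limit $l(w)$ uniformly in $w\in T$. Put

$$b_j=\sup_{w\in T}|w(x_{n_j})-l(w)|,\qquad b=\sup_{w\in T,\,n\ge1}|w(x_n)|.$$

By the Hahn–Banach theorem there is $u\in X'$ with $u(x_{n_j})=-b_j-1/j$ for all $j$, and $u(x_n)=-2b-1$ for all other indices $n$. For every $n$ and every $w\in T$,

$$(u+w)(x_n)<l(w)=\lim_j(u+w)(x_{n_j}).$$

This proves (ii).

In the second case, let $d=\operatorname{dist}(\zeta,X)>0$. For each finite-dimensional subspace $V\subset X$, the restriction of $\zeta$ to $V^\perp$ has norm $\operatorname{dist}(\zeta,V)\ge d$. So we can choose, alternately, the terms $x_n$ of a subsequence and functionals $a_n$ with $\|a_n\|\le2/d$ such that

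$$\zeta(a_n)=1,\qquad a_j(x_n)=0\ \ (j\ge n),\qquad|a_j(x_n)-1|\le2^{-n}\ \ (j<n).$$

The points $\sum_n\lambda_nx_n+\lambda_\infty\zeta$, where $\lambda$ runs over the probability measures on $\mathbb N\cup\{\infty\}$, form a weak\* compact convex subset of $X''$. Such a point lies in $X$ only if $\lambda_\infty=0$. This proves (i).

Given $T$, compactness shows that $\beta_n=\sup_{j\ge n}\sup_{w\in T}|w(x_j)-\zeta(w)|$ decreases to $0$. Choose $b>2\beta_1$, and put

$$t_n=\beta_n+2^{-n}b,\qquad u=\sum_j(t_j-t_{j+1})a_j.$$

Since $t_1<b$,

$$\zeta(u)-u(x_n)=\sum_j(t_j-t_{j+1})\big(1-a_j(x_n)\big)\ge t_n-2^{-n}t_1>\beta_n.$$

Hence $(u+w)(x_n)<\zeta(u+w)=\lim_j(u+w)(x_j)$ for every $n$ and every $w\in T$. □

**Theorem 5.1 (Almost Everywhere Conjugate Duality)** *For a nonempty closed convex set $Q\subset X$, the following are equivalent.*

*(i) Every bounded closed convex subset of $Q$ is weakly compact.*

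*(ii) For every Banach space $Y$ and every qualified $\phi$ with $\operatorname{dom}\phi(\cdot,0)\subset Q$, the set $W(\phi)\setminus\Sigma(\phi)$ is Haar null.*

*(iii) There is no test set $G$ over $Q$ for which $X'\setminus\Sigma(\delta_G)$ contains a translate of every compact set.*

*Under (i), the set in (ii) is empty.*

*Proof.* [(i) ⟹ (ii)]. For $u\in W(\phi)$ the sublevel sets of $h-u$ are weakly compact, so its infimum is attained. Lemma 2.1 gives $u\in\Sigma(\phi)$.

[(ii) ⟹ (iii)]. A Haar null set cannot contain a translate of every compact set.

[(iii) ⟹ (i)]. Suppose that (i) fails, and take a sequence $(x_n)$ in $Q$ from Lemma 5.1. Let $C$ be its closed convex hull and let $D_n=\{x_n\}$. Then $S$ is the set of $u$ for which $\sup_nu(x_n)$ is attained. Lemma 5.1(i) gives condition (b) of Proposition 3.1. By Corollary 3.1, $S$ is the stability set of a test set over $Q$. Lemma 5.1(ii) now shows that (iii) fails. □

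## 6 Duality and Translates of Sublinear Functions

Let $A:X\to Y$ be continuous and linear. Let $f$ and $g$ be proper lower semi-continuous convex functions on $X$ and $Y$ with $A(\operatorname{dom}f)\cap\operatorname{dom}g\ne\emptyset$. For $\phi(x,y)=f(x)+g(Ax+y)$, formula (1.2) reads

$$\partial(f+g\circ A)(x)=\partial f(x)+A^*\partial g(Ax),\quad\forall x\in\operatorname{dom}(f+g\circ A),\tag{6.1}$$

and (1.1) reads

$$\inf_{x\in X}\{f(x)+g(Ax)-u(x)\}=\max_{v\in Y'}\{-f^*(u-A^*v)-g^*(v)\}.\tag{6.2}$$

A **conic pair** in $X$ consists of a closed convex cone $K$ and a closed affine subspace $L$ of codimension two such that $K\cap L$ is nonempty and bounded and $N_{K\cap L}=N_K+N_L$ on $K\cap L$. For such a pair we take $Y=X$, $A=I$, $f=\delta_K$ and $g=\delta_L$. Then (6.1) holds, $f$ is sublinear, and $g$ is a translate of a sublinear polyhedral function.

**Theorem 6.1 (Fenchel–Rockafellar Duality from the Subdifferential Formula)** *Let $X$ be a real Banach space.*

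*(i) If $X$ is reflexive, then (6.1) implies (6.2) at every coercive perturbation. If $X$ is not reflexive, there is a conic pair for which the set where (6.2) fails contains a translate of every compact subset of $X'$.*

*(ii) If $X$ has the RNP, then (6.1) implies (6.2) on an open dense subset of the coercive perturbations. If $X$ fails the RNP, there is a conic pair for which the set where (6.2) holds is covered by countably many Lipschitz hypersurfaces.*

*Proof.* The positive assertions are Theorems 5.1 and 4.1 with $Q=X$.

For the negative assertions, identify $X$ with $Z\times\mathbb R^2$, where $Z$ is a closed subspace of codimension two. If $X$ is nonreflexive, or fails the RNP, then the same is true of $Z$. Let $G\subset Z\times\mathbb R$ be the test set given by Theorem 5.1 or Theorem 4.1, respectively, and let $F$ be its feasible set. Put

$$K=\{(\tau z,\tau t,\tau)\mid(z,t)\in G,\ \tau\ge0\},\qquad L=Z\times\{0\}\times\{1\}.$$

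The convex cone $K$ is closed because $G$ is closed and bounded. Also $K\cap L=F\times\{0\}\times\{1\}$.

Let $u=(w,\alpha,\beta)\in Z'\times\mathbb R^2$. Then $\sigma_{K\cap L}(u)=\sigma_F(w)+\beta$. The value $\sigma_L(v)$ is finite only for $v=(0,\alpha',\beta')$, and then it equals $\beta'$. For such $v$, the value $\sigma_K(u-v)$ is $0$ if

$$\sigma_G(w,\alpha-\alpha')+\beta\le\beta',$$

and is $+\infty$ otherwise. Hence (6.2) holds exactly when $\sigma_G(w,\alpha-\alpha')\le\sigma_F(w)$ for some $\alpha'$. In other words, it holds exactly on $\Sigma(\delta_G)\times\mathbb R^2$.

This set contains every functional attaining its supremum over $K\cap L$, so $(K,L)$ is a conic pair by Lemma 2.1. Both required properties pass from $\Sigma(\delta_G)$ to its product with $\mathbb R^2$. □

**Remark 6.1** Codimension two is the least possible. Let $L$ be a closed hyperplane meeting a closed convex cone $K$, and suppose that the sum formula holds for $\delta_K$ and $\delta_L$. If $0\in L$, duality is stable by [8, Corollary 3.4]. If $0\notin L$, then $0\in\operatorname{int}(K-L)$, and duality is stable by the Attouch–Brézis theorem [1].
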